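# The Spectrum of Riemannian Fusion: Exact Range and Limit Law for Merged Orthogonal Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal adapters can be merged without training by taking Riemannian means of their blocks. This has been observed to push eigenvalues towards one and weaken the adapter, but the spectrum of the merged block has not been characterized. We determine both which spectra can occur and which one occurs typically. For any number of orthogonal or unitary matrices with angles below $\pi/2$ and any weights, the attainable angles of the mean form exactly the Horn polytope of a weighted sum. The radius $\pi/2$ is sharp: beyond it even the simplest Horn inequality fails, although the geodesic can remain unique. The proof rests on an operator inequality that compensates for the loss of convexity caused by positive curvature. For two large blocks in random relative position, we characterize the limiting eigenvalue distribution and express the strength of the merged adapter as a one-dimensional integral. We also obtain a sharp upper bound on the phase multiplier that restores the mean-square angle.

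## 1. Introduction

Orthogonal fine-tuning adapts a model by multiplying its frozen weights by orthogonal matrices assembled from small blocks [1, 2]. OrthoFuse [3] merges a concept adapter and a style adapter by joining corresponding blocks with geodesics. Its authors found that the eigenvalues of the merged blocks cluster near one and that generation suffers as a result. They counteract this by multiplying the eigenvalue angles by a factor selected through ablation.

This leaves a basic question. Given the spectra of several rotations, what is the spectrum of their Riemannian mean? For sums of Hermitian matrices there are two complete answers: Horn's inequalities describe the possible spectra, and free convolution describes the typical one. Neither applies directly to a mean of rotations. The mean is nonlinear, it is defined only implicitly for three or more inputs, and the objective that it minimizes is not geodesically convex.

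We provide both answers for Riemannian fusion. Our contributions are as follows:

- We prove that, for angles below $\pi/2$, the Riemannian mean has exactly the same attainable spectra as the weighted average of the logarithms. The result covers all block sizes, all weights and any number of adapters.
- We show that this correspondence breaks down as soon as one input is allowed an angle above $\pi/2$.
- We determine the limiting spectrum along the geodesic between two independently rotated blocks, with an explicit formula for the compression.
- We show that restoring the mean-square angle of independent adapters of equal strength needs a multiplier of at most $(\sum_j w_j^2)^{-1/2}$, where the $w_j$ are the merging weights.

## 2. Related Work

**Adapter Merging.** Block-wise geodesic fusion and spectra restoration were introduced in [3], and the geometry of the underlying structured matrices is developed in [4]. Fisher-weighted merging and rescaled averages of logarithms are discussed in [5].

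**Eigenvalues of Sums and Products.** Horn's problem was solved by Klyachko and by Knutson and Tao; see [6]. Its versions for other compact groups are treated in [7, 8, 9]. Products of unitary matrices are covered by Thompson's exponential formula [10] and by [11].

**Eigenvalues of Means.** A geodesic midpoint $G$ of $A$ and $B$ satisfies $G^2=B(G^{-1}AG)$, so the case of two equal weights reduces to products. Midpoint formulas of this kind for positive definite matrices appear in [12, 13]. The reduction does not cover unequal weights or more inputs. The closest result for unitary geodesics is due to Larotonda and Miglioli [14]. They prove that the sum of the $m$ largest angles is convex within the optimal radius $\pi/2$, which gives the Ky Fan inequalities. We obtain all Horn inequalities on the same domain, together with their sufficiency.

**Techniques.** Deforming a nonlinear expression to a linear one by a flow of conjugations is the method of Kashiwara and Vergne [15], adapted to symmetric spaces by Rouvière [16]; see also [17]. Our new step is to construct this flow for an implicitly defined mean on the whole optimal domain. For the limit law we use Haagerup's resolvent identity [18] and the fixed-point approach to operator-valued free convolution [19].

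## 3. Preliminaries

### 3.1. Orthogonal blocks

A $\mathcal{GS}$-orthogonal adapter is a product of permutations and block-diagonal orthogonal matrices [2]. Fusion treats each block separately, so we work with one $n\times n$ block, which may also be unitary.

We write $\operatorname{Re}M=(M+M^*)/2$ and $\langle u,v\rangle=\operatorname{tr}(u^*v)$. Logarithms and powers are principal. The *angles* of a unitary matrix are the $n$ arguments of its eigenvalues, in nonincreasing order.

A matrix is *accretive* if $\operatorname{Re}M\succ0$. Positive combinations and inverses of accretive matrices are accretive. Let $\mathcal H$ be the set of accretive unitary matrices. Equivalently, $B\in\mathcal H$ if its angles lie in $(-\pi/2,\pi/2)$, or if $\|B-I\|_2<\sqrt2$. This includes the range $\|B-I\|_2<1$ considered in [3].

### 3.2. Riemannian fusion

Let $d$ be the geodesic distance on $\mathrm U(n)$ induced by the Frobenius norm. Fix weights $w_1,\dots,w_k>0$ with sum one. The *Riemannian mean* $G(B_1,\dots,B_k)$ is the minimizer of

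$$\mathcal F(G)=\sum_j w_j\,d(G,B_j)^2 .$$

For two blocks $B_C,B_S\in\mathcal H$ with weights $1-t$ and $t$, it is the point $B(t)=B_C(B_C^{-1}B_S)^t$ of their unique shortest geodesic. The scalar integral formula for $w^{-t}$ gives

$$B(t)^{-1}=\int_0^1\big((1-s)B_C+sB_S\big)^{-1}dm_t(s),\qquad dm_t=\frac{\sin\pi t}{\pi}\,s^{t-1}(1-s)^{-t}\,ds. \tag{1}$$

In particular, the geodesic stays in $\mathcal H$.

A *triple system* is a real subspace $\mathfrak p$ of the skew-Hermitian matrices $\mathfrak u(n)$ with $[[\mathfrak p,\mathfrak p],\mathfrak p]\subseteq\mathfrak p$. The main examples are $\mathfrak u(n)$ and $\mathfrak{so}(n)$. Let $\mathfrak k$ be the span of $[\mathfrak p,\mathfrak p]$, let $K$ be the connected group with Lie algebra $\mathfrak k$, and put

$$\mathcal D=\{X\in\mathfrak p:\|X\|_2<\pi/2\},\qquad Y(Z,X)=\log\big(e^{-Z/2}e^Xe^{-Z/2}\big).$$

The logarithm exists for $Z,X\in\mathcal D$ because $e^Z+e^X$ is invertible. We need the following form of Karcher's characterization of the mean [20].

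**Lemma 1.** *The map $Y$ sends $\mathcal D^2$ into $\mathfrak p$. For $X_1,\dots,X_k\in\mathcal D$, the mean of the matrices $B_j=e^{X_j}$ is unique. It equals $e^Z$, where $Z$ is the only solution in $\mathcal D$ of*

$$\sum_jw_jY(Z,X_j)=0. \tag{2}$$

*The derivative of the left side in $Z$ is invertible at this solution. The solution is analytic in $X=(X_1,\dots,X_k)$, and $Z(X)=\sum_jw_jX_j+O(\|X\|^2)$.*

*Proof.* See Appendix A. ∎

For real blocks, the mean and the geodesics joining it to the inputs are real. Hence it is also the mean within $\mathrm{SO}(n)$.

### 3.3. Horn's inequalities

For $I=\{i_1<\dots<i_m\}$, let $s_I$ be the Schur function of the partition $(i_m-m,\dots,i_1-1)$. Let $\alpha^1,\dots,\alpha^k,\gamma\in\mathbb R^n$ be nonincreasing. By [6], there are Hermitian matrices $A_j$ with spectra $\alpha^j$ such that $\sum_jw_jA_j$ has spectrum $\gamma$ if and only if

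$$\sum_{a=1}^n\gamma_a=\sum_jw_j\sum_{a=1}^n\alpha^j_a,\qquad \sum_{a\in J}\gamma_a\le\sum_jw_j\sum_{a\in I_j}\alpha^j_a. \tag{3}$$

Here $I_1,\dots,I_k,J$ range over the subsets of $\{1,\dots,n\}$ of a common size less than $n$ for which $s_J$ occurs in $s_{I_1}\cdots s_{I_k}$.

If $n$ is odd and all these spectra are symmetric about zero, the $A_j$ can be chosen in $i\,\mathfrak{so}(n)$ [9]. If $n$ is even, the $\mathrm{SO}(n)$-orbits in $\mathfrak{so}(n)$ are labelled by signed angles $\theta_1\ge\dots\ge\theta_{n/2-1}\ge|\theta_{n/2}|$. The labels occurring in a weighted sum of orbits form a convex polytope [7], whose inequalities are given in [8]. In each case we call the resulting set the *Horn polytope*.

## 4. Method and Results

Our first theorem makes Riemannian fusion exactly linear by an invertible change of the eigenvectors of the inputs.

**Theorem 1.** *For every triple system and all weights, there are smooth maps $U_j:\mathcal D^k\to K$ such that*

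$$\log G(e^{X_1},\dots,e^{X_k})=\sum_jw_j\,U_jX_jU_j^{-1}, \tag{4}$$

*and $\Phi(X)=(U_jX_jU_j^{-1})_{j=1}^k$ is a diffeomorphism of $\mathcal D^k$.*

*Proof.* See Appendices B and C. ∎

The difficulty is to reach all of $\mathcal D$. The Hessian of a squared distance is unbounded below on this domain, and the linear system defining our flow has unbounded coefficients. Appendix B proves that the system is nevertheless invertible, by splitting matrices into upper and lower triangular parts in an eigenbasis of the mean.

**Corollary 1 (possible spectra).** *Let $B_1,\dots,B_k$ range independently over fixed conjugacy classes of $\mathrm U(n)$, or of $\mathrm{SO}(n)$, with angles $\alpha^j\in(-\pi/2,\pi/2)^n$. The conjugacy classes attained by their mean form exactly the Horn polytope. For $\mathrm U(n)$ and for odd orthogonal groups, an angle vector $\gamma$ of the group is attained if and only if (3) holds.*

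*Proof.* The bijection $\Phi$ keeps each $X_j$ in its $K$-orbit, so it maps every product of orbits onto itself. By (4), $\log G$ and $\sum_jw_jX_j$ have the same image on that product. Apply Section 3.3. ∎

The radius cannot be increased, even when the geodesic is unique for every relative position of the blocks.

**Proposition 1 (sharpness).** *Let $n\ge4$ and $a\in(\pi/2,\pi)$. There are $B_C,B_S\in\mathrm{SO}(n)$ with largest angles $a$ and $b<\pi-a$ such that the largest angle of $B(1/4)$ exceeds $\frac34a+\frac14b$.*

*Proof.* See Appendix D. ∎

We turn to the typical spectrum. Let $\mu$ be a symmetric probability measure on $[-r,r]$, where $r<\pi/2$. Define a function $p_\mu$ on $[0,1]$ parametrically by

$$v=\int\frac{e^{i\theta}\,d\mu(\theta)}{e^{i\theta}+\omega},\qquad p_\mu(v)=\int\frac{d\mu(\theta)}{e^{i\theta}+\omega},\qquad\omega\in[0,\infty]. \tag{5}$$

On $L^2(m_t)$, let $S$ be multiplication by $s$, let $\mathbf 1$ be the constant function, and let $\Pi$ be the orthogonal projection onto it.

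**Theorem 2 (typical spectrum).** *Let $A_n,B_n\in\mathrm{SO}(n)$ have angles in $[-r,r]$, $r<\pi/2$, with empirical distributions converging to $\mu$ and $\nu$. Let $O_n$ be Haar distributed on $\mathrm O(n)$, and fix $t\in(0,1)$. For $B_C=A_n$ and $B_S=O_nB_nO_n^\top$, the angle distribution of $B(t)$ converges almost surely to a deterministic law $\rho_t$ with the following properties.*

*(a) For each $\kappa\ge0$, there is exactly one pair of bounded operators on $L^2(m_t)$ with $\operatorname{Re}\Omega_1\succeq(\cos r)(I-S)$ and $\operatorname{Re}\Omega_2\succeq(\cos r)S$ such that*

$$(\Omega_1+\Omega_2+\kappa\Pi)^{-1}=\int\big(e^{i\theta}(I-S)+\Omega_2+\kappa\Pi\big)^{-1}d\mu=\int\big(\Omega_1+e^{i\theta}S+\kappa\Pi\big)^{-1}d\nu. \tag{6}$$

*The law $\rho_t$ is determined by*

$$\int\frac{d\rho_t(\theta)}{e^{i\theta}+\kappa}=\big\langle\mathbf 1,(\Omega_1+\Omega_2+\kappa\Pi)^{-1}\mathbf 1\big\rangle .$$

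*(b) Almost surely,*

$$\frac{\|B(t)-I\|_F^2}{2n}\longrightarrow1-\frac{\sin\pi t}{\pi t}\int_0^1\left(\frac{p_\nu(1-v)}{p_\mu(v)}\right)^{t}p_\mu'(v)\,dv. \tag{7}$$

*Proof.* See Appendix E. ∎

Finally, we bound the correction needed for any number of adapters of finite size.

**Proposition 2 (restoration).** *For $X\in\mathcal D^k$ and $Z=\log G$,*

$$\Big\|\sum_jw_jX_j\Big\|_F\le\|Z\|_F\le\sum_jw_j\|X_j\|_F. \tag{8}$$

*Suppose that $n\ge3$ and that the $X_j$ are independent and uniform on $\mathrm{SO}(n)$-orbits in $\mathfrak{so}(n)$ with a common Frobenius norm $\sigma>0$. Then the multiplier $\eta_*>0$ defined by $\mathbb E\|\eta_*Z\|_F^2=\sigma^2$ satisfies*

$$1\le\eta_*\le\Big(\sum_jw_j^2\Big)^{-1/2}.$$

*It tends to the upper bound when the orbits are scaled to zero.*

*Proof.* See Appendix F. ∎

### 4.1. Practical Implications

**What survives merging.** Let $\alpha,\beta,\gamma$ be the angles of $B_C,B_S,B(t)$. By (4), the Weyl and Lidskii inequalities hold with no curvature error:

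$$\gamma_{a+b-1}\le(1-t)\alpha_a+t\beta_b,\qquad\gamma-(1-t)\alpha\ \text{ is majorized by }\ t\beta .$$

In particular, each angle $\gamma_a$ lies within $t\|\log B_S\|_2$ of $(1-t)\alpha_a$.

**Source of compression.** By (8), the geodesic merge retains at least as much mean-square angle as the average of the logarithms. Compression therefore comes from cancellation between adapters, and curvature can only reduce it in this sense.

**Spectra restoration.** The ideal restoration step of [3] multiplies the angles by $\eta(t)=1+4t(1-t)$. With $h=2t(1-t)\in(0,\frac12]$,

$$\eta(t)^2\big(t^2+(1-t)^2\big)=1+3h-4h^3>1 .$$

For independent adapters of equal strength, this step thus raises the expected mean-square angle above its original value, by a factor of at least two at the midpoint. The Cayley version implemented in [3] applies $\gamma\mapsto2\arctan(\frac{\eta}{2}\sin\gamma)$ to every angle. Its possible and typical spectra are the images under this map of those in Corollary 1 and Theorem 2.

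**Subspaces.** The matrices $\left(\begin{smallmatrix}0&-M^\top\\M&0\end{smallmatrix}\right)$ form a triple system whose exponential is the Cartan embedding of a Grassmannian. Theorem 1 therefore applies to subspaces whose principal angles with a reference subspace are below $\pi/4$. The possible principal angles of their mean are exactly the singular values of $\sum_jw_jM_j$, where the singular values of $M_j$ are the principal angles of the $j$-th subspace.

## 5. Conclusion

Up to the sharp radius $\pi/2$, Riemannian fusion has exactly the spectral range of linear averaging. For two large blocks in random relative position, the spectrum converges to the law given by (6), and the compression is given by (7). These results turn the compression observed in adapter merging into a quantity that can be bounded, and in the random model computed, from the input spectra alone.

## References

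[1] Z. Qiu et al. Controlling text-to-image diffusion by orthogonal finetuning. NeurIPS, 2023.

[2] M. Gorbunov et al. Group and Shuffle: Efficient structured orthogonal parametrization. NeurIPS, 2024.

[3] A. Aliev et al. OrthoFuse: Training-free Riemannian fusion of orthogonal style-concept adapters for diffusion models. arXiv:2604.05183.

[4] A. Aliev, M. Rakhuba. Riemannian structure and optimization for a class of low-parametric orthogonal matrices. arXiv:2609.27982.

[5] E. Terrés-Caballero, A. García-Castellanos. Fisher-weighted Riemannian model merging for orthogonal finetuning. arXiv:2612.09279.

[6] W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. Bull. Amer. Math. Soc., 2000.

[7] F. Kirwan. Convexity properties of the moment mapping, III. Invent. Math., 1984.

[8] A. Berenstein, R. Sjamaar. Coadjoint orbits, moment polytopes, and the Hilbert–Mumford criterion. J. Amer. Math. Soc., 2000.

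[9] P. Belkale, S. Kumar. Eigencone, saturation and Horn problems for symplectic and odd orthogonal groups. J. Algebraic Geom., 2010.

[10] R. C. Thompson. Proof of a conjectured exponential formula. Linear Multilinear Algebra, 1986.

[11] S. Agnihotri, C. Woodward. Eigenvalues of products of unitary matrices and quantum Schubert calculus. Math. Res. Lett., 1998.

[12] H. Kim, Y. Lim. An extended matrix exponential formula. J. Math. Inequal., 2007.

[13] L. Gan, X. Liu, T.-Y. Tam. On two geometric means and sum of adjoint orbits. Linear Algebra Appl., 2021.

[14] G. Larotonda, M. Miglioli. Convexity of sums of eigenvalues of a segment of unitaries. arXiv:2408.16906.

[15] M. Kashiwara, M. Vergne. The Campbell–Hausdorff formula and invariant hyperfunctions. Invent. Math., 1978.

[16] F. Rouvière. Espaces symétriques et méthode de Kashiwara–Vergne. Ann. Sci. École Norm. Sup., 1986.

[17] A. Alekseev, E. Meinrenken, C. Woodward. Linearization of Poisson actions and singular values of matrix products. Ann. Inst. Fourier, 2001.

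[18] U. Haagerup. On Voiculescu's R- and S-transforms for free non-commuting random variables. Fields Inst. Commun. 12, 1997.

[19] S. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. J. Reine Angew. Math., 2017.

[20] H. Karcher. Riemannian center of mass and mollifier smoothing. Comm. Pure Appl. Math., 1977.

[21] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys., 2006.

[22] C. Earle, R. Hamilton. A fixed point theorem for holomorphic mappings. Proc. Sympos. Pure Math. 16, 1970.

# Supplementary Material

## A. Smoothness

We prove Lemma 1, first for $\mathfrak p=\mathfrak u(n)$. We use the formula

$$\log W=\int_0^1\big(I-((1-s)I+sW)^{-1}\big)\frac{ds}s. \tag{9}$$

For unitary $G$ with $\operatorname{Re}G\succeq0$, put $C=C_{js}=(1-s)G+sB_j$. This matrix is accretive for $s>0$. Hence $\mathcal F$ is smooth at $G$, and its gradient vanishes exactly when

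$$E(G):=\sum_jw_j\log(G^{-1}B_j)G^{-1}=\sum_jw_j\int_0^1(G^{-1}-C^{-1})\frac{ds}s$$

is zero. For $G=e^Z\in\mathcal H$, the left side of (2) equals $G^{1/2}E(G)G^{1/2}$.

**Every minimizer lies in $\mathcal H$.** We adapt the usual reflection argument for a hemisphere. Let $f(e^{i\theta})=|\cos\theta|+i\sin\theta$. For unitary matrices with spectral decompositions $U=\sum\lambda_aP_a$ and $V=\sum\lambda'_bP'_b$,

$$\|f(U)-f(V)\|_F^2=\sum_{a,b}|f(\lambda_a)-f(\lambda'_b)|^2\operatorname{tr}(P_aP'_b)\le\|U-V\|_F^2 .$$

So $f$ does not increase the lengths of paths, and it fixes every $B_j$.

If $M$ minimizes $\mathcal F$, then so does $G=f(M)$, and hence $E(G)=0$. A nonzero vector $\xi$ in the kernel of $\operatorname{Re}G=\operatorname{Re}G^{-1}$ would give $\operatorname{Re}\xi^*E(G)\xi<0$. Therefore $G\in\mathcal H$.

Suppose that $M\notin\mathcal H$. A shortest path from $B_1$ to $M$ then passes through a matrix with eigenvalue $\pm i$, and so does its image under $f$. By (1), that image is not the unique shortest path from $B_1$ to $G$. Thus $d(G,B_1)<d(M,B_1)$, contradicting the minimality of $M$.

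**Uniqueness and nondegeneracy.** Let $G,G'\in\mathcal H$ be zeros of $E$, possibly equal. Use primes for quantities built from $G'$, and set

$$T=\sqrt{1-s}\,C^{-1}G,\qquad T'=\sqrt{1-s}\,G'C'^{-1},\qquad\mathcal Lu=\sum_jw_j\int_0^1(u-TuT')\frac{ds}s .$$

The resolvent identity gives $E(G)-E(G')=\mathcal L(G^{-1}-G'^{-1})$. When $G'=G$, the map $\mathcal L$ is the derivative of $E$ with respect to $G^{-1}$. It therefore suffices to prove that $\mathcal L$ is injective.

Let $P=\operatorname{Re}G^{-1}$ and $P'=\operatorname{Re}G'^{-1}$. For $s>0$,

$$TPT^*=(1-s)C^{-1}(\operatorname{Re}G)C^{-*}\prec\operatorname{Re}C^{-1},$$

and similarly $T'^*P'T'\prec\operatorname{Re}C'^{-1}$.

For $u\ne0$, let $\sigma=\|P^{-1/2}uP'^{-1/2}\|_2$. Choose $\xi,\eta$ with $\xi^*P\xi=\eta^*P'\eta=1$ and $\xi^*u\eta=\sigma$. Then

$$|\xi^*TuT'\eta|\le\tfrac\sigma2\big(\xi^*TPT^*\xi+\eta^*T'^*P'T'\eta\big).$$

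Integrating, we obtain

$$\operatorname{Re}\xi^*(\mathcal Lu)\eta>\tfrac\sigma2\operatorname{Re}\big(\xi^*E(G)\xi+\eta^*E(G')\eta\big)=0 .$$

So $\mathcal L$ is injective. Analyticity follows from the implicit function theorem, and the expansion at zero follows from $Y(Z,X)=X-Z+\cdots$.

**Triple systems.** The Baker–Campbell–Hausdorff series of $Y$ is odd in $(Z,X)$. Its terms are therefore brackets of odd length, which lie in $\mathfrak p$ when $Z,X\in\mathfrak p$. The implicit function theorem within $\mathfrak p$ then gives $Z(X)\in\mathfrak p$ near zero. Both inclusions extend to the convex sets $\mathcal D^2$ and $\mathcal D^k$ by analyticity. ∎

## B. The Key Inequality

For $Z,X\in\mathcal D$ and $Y=Y(Z,X)$, define operators on $\mathbb C^{n\times n}$ by

$$zu=\tfrac12[Z,u],\qquad yu=\tfrac12[Y,u].$$

They are skew-adjoint, with spectra in $i(-\pi/2,\pi/2)$ and $i(-\pi,\pi)$ respectively. Put

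$$\tau=\tanh z,\qquad L(w)=\coth w-\frac1w,\qquad\ell(x)=\frac1x-\cot x,$$

so that $L(ix)=i\ell(x)$. Removable singularities are filled in throughout.

**Lemma 2.** *Let $|\tau|=(\tau^*\tau)^{1/2}$. For every matrix $b$ with $\tau b\ne0$,*

$$\operatorname{Re}\big\langle|\tau|b,\,(1+L(y)\tau)b\big\rangle>0 .$$

*Proof.* Write $Z=i\Gamma$, $Y=i\Theta$, $z=i\hat z$ and $y=i\hat y$. Put

$$C=\cos\Gamma,\qquad\Sigma=\sin\Gamma,\qquad Q=\tan\big(\tfrac\pi4I-\tfrac12\Gamma\big).$$

Then $Q=C^{-1}-\tan\Gamma$ and $Q^{-1}=C^{-1}+\tan\Gamma$.

**Step 1: an order interval.** For Hermitian $S$, let

$$\Psi(S)=C-S\Sigma-\Sigma S-SCS=C^{-1}-(S+\tan\Gamma)\,C\,(S+\tan\Gamma).$$

Thus $\Psi(S)\succeq0$ if and only if $\|C^{1/2}(S+\tan\Gamma)C^{1/2}\|_2\le1$. Equivalently, $S$ belongs to the convex set

$$\mathcal I=\{S:-Q^{-1}\preceq S\preceq Q\}.$$

From now on, let $S=\tan(\Theta/2)$, so that $e^Y=(I+iS)(I-iS)^{-1}$. The matrix $e^Ze^Y$ is unitarily conjugate to $e^X$ and is therefore accretive. Hence

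$$\Psi(S)=\operatorname{Re}\big[(I-iS)^*e^Ze^Y(I-iS)\big]\succ0 .$$

**Step 2: functions preserving the interval.** For $0\le\rho\le1$, put $F_\rho(x)=(1-\rho)x/(1+\rho x^2)$ and $D=I+\rho S^2$. Expanding both sides verifies the identity

$$D\,\Psi(F_\rho(S))\,D=(1-\rho)\big(\Psi(S)+\rho S\Psi(S)S\big)+\rho(I+S^2)\,C\,(I+S^2).$$

The right side is positive semidefinite, so $F_\rho(S)\in\mathcal I$.

**Step 3: an averaging formula.** For $|\alpha|,|\beta|<\pi/2$, define

$$\phi_\beta(\alpha)=\tfrac12\big(\ell(\alpha+\beta)+\ell(\alpha-\beta)\big).$$

The function $h(w)=\frac12\operatorname{Im}\big(L(w+i\beta)+L(w-i\beta)\big)$ is bounded and harmonic on the strip $0\le\operatorname{Im}w\le\pi/2$, and it vanishes on the real axis. On the upper boundary the two hyperbolic cotangents are complex conjugates, so

$$h(\lambda+i\pi/2)=\frac12\sum_\pm\frac{\pi/2\pm\beta}{\lambda^2+(\pi/2\pm\beta)^2}.$$

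This function of $\lambda$ is positive and has integral $\pi$. The Poisson formula for the strip gives

$$\phi_\beta(\alpha)=\frac1\pi\int_{\mathbb R}\frac{\sin2\alpha}{\cosh2\lambda+\cos2\alpha}\,h(\lambda+i\pi/2)\,d\lambda$$

for $\alpha\ge0$, and for $\alpha<0$ by oddness. The fraction equals $F_{\tanh^2\lambda}(\tan\alpha)$. Therefore $\phi_\beta(\Theta/2)$ is an average of the matrices from Step 2, and

$$-Q^{-1}\preceq\phi_\beta(\Theta/2)\preceq Q. \tag{10}$$

**Step 4: a bound independent of $X$.** Let $\Theta/2=\sum_a\alpha_aP_a$ be the spectral decomposition. Since $\ell(\alpha-\beta)=\phi_\beta(\alpha)-\phi_\alpha(\beta)$, inequality (10) yields

$$\begin{aligned}\langle u,\ell(\hat y)u\rangle&=\sum_b\operatorname{tr}\big(P_bu^*\phi_{\alpha_b}(\Theta/2)uP_b\big)-\sum_a\operatorname{tr}\big(P_au\,\phi_{\alpha_a}(\Theta/2)u^*P_a\big)\\&\le\operatorname{tr}(u^*Qu)+\operatorname{tr}(uQ^{-1}u^*).\end{aligned}$$

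Work in a basis where $\Gamma=\operatorname{diag}(\gamma_a)$. If $\gamma_a>\gamma_b$, the coefficient of $|u_{ab}|^2$ in the last expression is

$$\tan\Big(\frac\pi4-\frac{\gamma_a}2\Big)+\tan\Big(\frac\pi4+\frac{\gamma_b}2\Big)<\cot\frac{\gamma_a-\gamma_b}2 .$$

Here we used $\tan p+\tan q<\tan(p+q)$ for $p,q>0$ with $p+q<\pi/2$.

Let $V_+$ and $V_-$ be the positive and negative spectral subspaces of $\hat z$. We have shown that the form

$$\mathcal Q(u)=\langle u,\cot(\hat z)u\rangle-\langle u,\ell(\hat y)u\rangle$$

is positive definite on $V_+$. The map $u\mapsto u^*$ exchanges $V_+$ with $V_-$ and reverses the sign of $\mathcal Q$. So $\mathcal Q$ is negative definite on $V_-$.

Finally, write $\tan(\hat z)b=u_++u_-$ with $u_\pm\in V_\pm$. Then $|\tau|b=u_+-u_-$ and $L(y)\tau b=-\ell(\hat y)(u_++u_-)$. The mixed terms are purely imaginary, so the quantity in the lemma equals $\mathcal Q(u_+)-\mathcal Q(u_-)>0$. ∎

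The weight $|\tau|$ depends only on $Z$. This lets us combine several adapters.

**Lemma 3.** *Let $Z,X_1,\dots,X_k\in\mathcal D$, and let $y_j$ correspond to $Y(Z,X_j)$. The operators*

$$M_j=1+L(y_j)\tau,\qquad N=\sum_jw_jM_j^{-1}$$

*are invertible and preserve $\mathfrak k$.*

*Proof.* If $M_jb=0$, Lemma 2 gives $\tau b=0$, so $b=M_jb=0$.

If $Nc=0$, put $b_j=M_j^{-1}c$. Then

$$\sum_jw_j\operatorname{Re}\langle|\tau|b_j,M_jb_j\rangle=\operatorname{Re}\langle|\tau|Nc,c\rangle=0 .$$

Lemma 2 gives $\tau b_j=0$ for all $j$. Hence $b_j=c$ and $c=Nc=0$.

The odd functions of $z$ or $y_j$ used here and below are odd real polynomials in these operators, so they map $\mathfrak p$ to $\mathfrak k$ and $\mathfrak k$ to $\mathfrak p$. Likewise, the even functions preserve both spaces. Thus $M_j$ and $N$ preserve $\mathfrak k$. ∎

## C. Proof of Theorem 1

We keep the notation of Appendix B.

**Lemma 4.** *There are smooth maps $f,g:\mathcal D^2\to\mathfrak k$, vanishing at the origin, such that*

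$$\operatorname{sech}(z)X-Z=Y+\tau f+yg. \tag{11}$$

*Proof.* Write $G=e^Z$ and $B=e^X=e^{Z/2}e^Ye^{Z/2}$. Call a matrix function *admissible* if it equals $zF_1+yF_2$ for smooth matrix functions $F_1,F_2$ that vanish at the origin. We have the identities

$$[ST,F]=[S,TF]+[T,FS],\qquad[e^S,F]=\Big[S,\int_0^1e^{sS}Fe^{(1-s)S}ds\Big].$$

They show that $[G,F]$, $[G^{-1/2},F]$ and $[B,F]$ are admissible whenever $F$ is smooth and vanishes at the origin.

Put $\Delta=B-G$ and $D=(1-q)I+q(G+s\Delta)$, which is accretive for $q,s\in[0,1]$. From (9),

$$X-Z=\int_0^1\!\!\int_0^1D^{-1}\Delta D^{-1}\,dq\,ds,\qquad\log(G^{-1}B)=\int_0^1\!\!\int_0^1D^{-2}\Delta\,dq\,ds .$$

The integrands differ by $[D,D^{-2}\Delta D^{-1}]$, and $D$ is a linear combination of $I,G,B$. So the two integrals differ by an admissible function. The function

$$\log(G^{-1}B)-Y=[G^{-1/2},YG^{1/2}]$$

is admissible as well. Hence $X-Z-Y=zF_1+yF_2$.

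We may replace $F_1,F_2$ by their projections onto $\mathfrak k$, orthogonal with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$. Indeed, $z$ and $y$ are skew-adjoint and map $\mathfrak p$ into $\mathfrak k$, so the replacement preserves all inner products with $\mathfrak p$. Afterwards both sides lie in $\mathfrak p$, so they are equal.

Since $\operatorname{sech}z-1=-\tau\tanh(z/2)$, we can take $f=z\coth(z)F_1-\tanh(z/2)X$ and $g=F_2$. ∎

**Lemma 5.** *There are smooth maps $a_j:\mathcal D^k\to\mathfrak k$ with $a_j(0)=0$ such that*

$$dZ_X\big((X_j+[a_j(X),X_j])_j\big)=Z(X). \tag{12}$$

*Proof.* First consider one pair $(Z,X)$, varied with velocities $\dot Z=Z$ and $\dot X=X+[a,X]$. The matrix $W=e^Y$ has velocity $PW+WR$, where

$$P=e^{-z}(X/2+a)-Z/2,\qquad R=e^z(X/2-a)-Z/2 .$$

The derivative of the exponential satisfies $e^{-Y/2}\dot We^{-Y/2}=\frac{\sinh y}{y}\dot Y$. With $H=y\coth y=1+yL(y)$, this gives

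$$\dot Y=H(P+R)+y(R-P).$$

For $b\in\mathfrak k$, choose

$$a=\tfrac12\big(\tau X-\operatorname{sech}(z)(b-f)\big)\in\mathfrak k. \tag{13}$$

Then $R-P=b-f$, and (11) gives $P+R=Y+yg+\tau b$. Since $HY=Y$, we obtain

$$\dot Y=Y+\tau b+y\big((1+L(y)\tau)b-h\big),\qquad h=f-Hg. \tag{14}$$

Now take $Z=Z(X)$ and apply this to each pair $(Z,X_j)$. By Lemma 3 we may define

$$c=-N^{-1}\sum_jw_jM_j^{-1}h_j,\qquad b_j=M_j^{-1}(c+h_j).$$

These maps are smooth, take values in $\mathfrak k$ and vanish at zero. The same holds for the resulting $a_j$ in (13). Moreover, $\sum_jw_jb_j=0$. By (14) and (2),

$$\sum_jw_j\dot Y_j=\sum_jw_jY_j+\tau\sum_jw_jb_j+\tfrac12\Big[\sum_jw_jY_j,\,c\Big]=0 .$$

The chosen velocities thus satisfy the linearization of (2). By Lemma 1, that linearization determines $\dot Z$ uniquely, which proves (12). ∎

*Proof of Theorem 1.* Consider the differential equation on $\mathcal D^k$

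$$X_j'(s)=\big[s^{-1}a_j(sX(s)),\,X_j(s)\big],\qquad0\le s\le1 .$$

It is smooth at $s=0$ because $a_j(0)=0$. Its solutions have the form $X_j(s)=V_j(s)X_j(1)V_j(s)^{-1}$, where

$$V_j'=s^{-1}a_j(sX(s))\,V_j,\qquad V_j(1)=I,\qquad V_j(s)\in K.$$

They preserve spectra and so remain in compact subsets of $\mathcal D^k$. Hence they exist on all of $[0,1]$ from either endpoint, and $\Phi:X(1)\mapsto X(0)$ is a diffeomorphism.

Applying (12) at the point $sX(s)$ gives

$$\frac{d}{ds}Z(sX(s))=\frac1sZ(sX(s)).$$

So $s^{-1}Z(sX(s))$ is constant. Its value at $s=1$ is $Z(X(1))$, and by Lemma 1 its limit at $s=0$ is $\sum_jw_jX_j(0)$. This is (4) with $U_j=V_j(0)$. ∎

## D. Proof of Proposition 1

Let the unit quaternions act on $\mathbb R^4$ by left multiplication, and pad with an identity block if $n>4$. Take $B_C=e^{a\mathbf u}$ and $B_S=e^{b\mathbf v}$, where $\mathbf u,\mathbf v$ are unit imaginary quaternions. Let $c\in(0,\pi)$ be the largest angle of $B_C^{-1}B_S$. Spherical interpolation shows that the largest angle $\gamma$ of $B(1/4)$ satisfies

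$$\cos\gamma=\frac{\sin(3c/4)\cos a+\sin(c/4)\cos b}{\sin c}.$$

For $b=\pi-a$, the right side equals $\cos a/(2\cos(c/4))$. It is strictly decreasing in $c$, since $\cos a<0$.

If $\mathbf u=\mathbf v$, then $c=a-b$ and $\gamma=\frac34a+\frac14b$. If $\mathbf u\perp\mathbf v$, then $a-b<c<\pi$, and therefore $\gamma>\frac34a+\frac14b$. This strict inequality persists when $b$ is decreased slightly. ∎

## E. Proof of Theorem 2

**Convergence.** Put $\delta=\cos r$. By [21], the matrices $B_C,B_S$ are almost surely asymptotically free. That is, the normalized trace of each polynomial in them and their inverses converges to its value at free unitaries $a,b$ with angle laws $\mu,\nu$, in a $C^*$-algebra with faithful trace $\varphi$. Freeness means that alternating products of centered functions of $a$ and of $b$ have trace zero.

Since $\operatorname{Re}(B_C+B_S)\succeq2\delta I$, the spectrum of $B_C^{-1}B_S$ stays at distance at least $2\delta$ from $-1$. The same holds for $a^{-1}b$. On this arc, $w^t$ is a uniform limit of Laurent polynomials. Hence all moments of $B(t)$ converge to those of $g=a(a^{-1}b)^t$. Let $\rho_t$ be the angle law of $g$. Formula (1) also holds for $g$.

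We will use Haagerup's identity [18]:

$$\big((1-\xi)^{-1}+(1-\eta)^{-1}-1\big)^{-1}=(1-\eta)(1-\xi\eta)^{-1}(1-\xi). \tag{15}$$

When $\|\xi\eta\|<1$, the right side is $1$ plus a convergent series of signed alternating words in $\xi$ and $\eta$.

**Part (a).** Put $x_1=a\otimes(I-S)$, $x_2=b\otimes S$ and $\mathsf E=\varphi\otimes\mathrm{id}$. By (1), the compression of $(x_1+x_2)^{-1}$ to the constant functions is $g^{-1}$. By the Woodbury identity, the compression of $(x_1+x_2+\kappa\Pi)^{-1}$ is $(g+\kappa)^{-1}$. It remains to compute $\mathsf E(x_1+x_2+\kappa\Pi)^{-1}$.

Let $\Lambda=\kappa\Pi+\lambda I$ with $\operatorname{Re}\lambda>-\delta/4$, and define

$$h_j(\Omega)=\big[\mathsf E(x_j+\Omega+\Lambda)^{-1}\big]^{-1}-\Omega-\Lambda .$$

Suppose that $\operatorname{Re}\Omega\succeq\delta S-\frac\delta2I$, and put $T=x_1+\Omega+\Lambda$. Then $\operatorname{Re}T\succeq1\otimes R$, where

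$$R=\delta(I-S)+\operatorname{Re}(\Omega+\Lambda)\succeq\tfrac\delta4I .$$

In particular, $\mathsf ET^{-1}$ has uniformly positive real part and is invertible. The Schwarz inequality for $\mathsf E$ gives

$$\operatorname{Re}\mathsf ET^{-1}\succeq\mathsf E(T^{-*}RT^{-1})\succeq(\mathsf ET^{-1})^*R\,(\mathsf ET^{-1}).$$

Hence $\operatorname{Re}(\mathsf ET^{-1})^{-1}\succeq R$, that is, $\operatorname{Re}h_1(\Omega)\succeq\delta(I-S)$.

Now split $L^2(\mu)$ into the constants and their orthogonal complement. The Schur complement formula gives

$$h_1(\Omega)=(x_1)_{00}-(x_1)_{01}T_{11}^{-1}(x_1)_{10},$$

so $\|h_1(\Omega)\|\le1+4/\delta$. The same statements hold for $h_2$ with $S$ and $I-S$ exchanged.

Consequently, $h_2\circ h_1$ maps the interior of

$$\big\{\Omega:\operatorname{Re}\Omega\succeq\delta S-\tfrac\delta2I,\ \|\Omega\|\le2+4/\delta\big\}$$

holomorphically into a subset at distance at least $\delta/2$ from the complement. By the Earle–Hamilton theorem [22], a holomorphic self-map of a bounded domain with such a margin has a unique fixed point. Its iterates converge at a geometric rate determined by the margin and the diameter, so the fixed point $\Omega_2$ is holomorphic in $\lambda$. Put $\Omega_1=h_1(\Omega_2)$. At $\lambda=0$, this gives existence and uniqueness in (6).

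Let $\mathcal G=(\Omega_1+\Omega_2+\Lambda)^{-1}$, and define $\xi,\eta$ by

$$(x_1+\Omega_2+\Lambda)^{-1}=(1-\xi)\mathcal G,\qquad(x_2+\Omega_1+\Lambda)^{-1}=(1-\eta)\mathcal G .$$

The fixed-point equations give $\mathsf E\xi=\mathsf E\eta=0$. Approximating $\xi$ and $\eta$ by finite sums of tensors with centered first factors shows that $\mathsf E$ annihilates all alternating words in them. By (15),

$$(x_1+x_2+\Lambda)^{-1}=(1-\eta)(1-\xi\eta)^{-1}(1-\xi)\,\mathcal G .$$

For large positive $\lambda$ we have $\xi,\eta=O(1/\lambda)$, so $\mathsf E(x_1+x_2+\Lambda)^{-1}=\mathcal G$. Analytic continuation extends this equality to $\lambda=0$. Expanding in $\kappa$ recovers every moment of $g$, and hence $\rho_t$.

**Part (b).** With $\omega=e^u$, the symmetry of $\mu$ turns the first equation of (5) into

$$v=\frac12-\frac12\int\frac{\sinh u}{\cosh u+\cos\theta}\,d\mu(\theta).$$

The derivative in $u$ is negative, because $\cos\theta>0$. Hence $\omega$ and $p_\mu(v)=(1-v)/\omega$ are positive analytic functions of $v\in(0,1)$. Expanding (5) in $1/\omega$ and in $\omega$ shows that $p_\mu$ is smooth on $[0,1]$, with a simple zero at $0$ and with $p_\mu(1)>0$.

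Let $p=p_\mu(v)$ and $q=p_\nu(1-v)$, with parameters $\omega$ and $\omega'$ in (5). Define centered elements $\xi,\eta$ by

$$1-\xi=\big(p(a+\omega)\big)^{-1},\qquad1-\eta=\big(q(b+\omega')\big)^{-1}.$$

Since $p\omega+q\omega'=1$, the left side of (15) is $(pa+qb)^{-1}$. As $v\to0$, we have $\xi\to0$ while $\eta$ stays bounded. So $\varphi\big((pa+qb)^{-1}\big)=1$ for small $v$. The element $pa+qb$ is always accretive, so the equality holds on all of $(0,1)$ by analyticity. Equivalently,

$$\varphi\big((a+xb)^{-1}\big)=p\qquad\text{at }x=q/p .$$

Substitute $s=x/(1+x)$ in (1), and then $x=q/p$, which runs from $\infty$ to $0$ as $v$ runs from $0$ to $1$. Integration by parts gives

$$\varphi(g^{-1})=\frac{\sin\pi t}\pi\int_0^\infty x^{t-1}\varphi\big((a+xb)^{-1}\big)\,dx=\frac{\sin\pi t}{\pi t}\int_0^1\Big(\frac qp\Big)^tp_\mu'(v)\,dv,$$

because the boundary term $p^{1-t}q^t$ vanishes at both ends. Finally,

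$$\frac{\|B(t)-I\|_F^2}{2n}=1-\frac1n\operatorname{tr}B(t)^{-1}\longrightarrow1-\varphi(g^{-1}),$$

which proves (7). ∎

## F. Proof of Proposition 2

The upper bound in (8) follows from (4). For the lower bound, put $Y_j(s)=Y(sZ,X_j)$, and let $y_j$ be the corresponding operator. The variation formula in Appendix C gives $Y_j'=-y_j\coth(y_j)Z$. Since $x\cot x\le1$ on $(-\pi,\pi)$,

$$\frac{d^2}{ds^2}\|Y_j(s)\|_F^2=2\langle Z,y_j\coth(y_j)Z\rangle\le2\|Z\|_F^2 .$$

The derivative of $\mathcal F(e^{sZ})=\sum_jw_j\|Y_j(s)\|_F^2$ vanishes at $s=1$. Therefore $\mathcal F(I)\le\mathcal F(G)+\|Z\|_F^2$.

Let $\bar X=\sum_jw_jX_j$. The exponential map on $\mathfrak u(n)$ does not increase lengths, so

$$\mathcal F(G)\le\mathcal F(e^{\bar X})\le\sum_jw_j\|X_j-\bar X\|_F^2=\mathcal F(I)-\|\bar X\|_F^2 .$$

Combining the two estimates proves (8).

For $n\ge3$, a uniform point of an $\mathrm{SO}(n)$-orbit in $\mathfrak{so}(n)$ has mean zero. Independence gives $\mathbb E\|\bar X\|_F^2=\sigma^2\sum_jw_j^2$, and the bounds on $\eta_*$ follow from (8). The limit follows from $Z=\bar X+O(\|X\|^2)$. ∎

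## G. Limitations

Our results concern individual blocks, and do not describe the spectrum of the assembled product of blocks and permutations. Theorem 2 treats two adapters in Haar-random relative position, whereas trained adapters may be correlated. We do not determine the spectral range beyond the radius $\pi/2$. We report no experiments, and the multiplier that restores the mean-square angle need not be the one that produces the best images.
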